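# The hardest covariates for linear rules: sharp worst-case risk over the ellipsoid

Claude

*Autonomous unpublished manuscript*

**Abstract.** *Given the covariance of the covariates and a bound on their size, how large can the risk of the best linear prediction rule be?* Ayme and Loureiro bounded this risk, averaged over targets on an ellipsoid, by a degrees-of-freedom expression, and left open whether the bound is tight for small noise. We settle this under their assumptions, with two results. First, for every spectrum, dimension, sample size and noise level, covariates placed on the principal axes are the hardest ones up to a factor 16. The comparison is at the same sample size, and the resulting bound can be exponentially smaller than the known one. Second, for bounded covariates this distribution is exactly the hardest once the sample size passes an explicit threshold, which gives the worst-case risk in closed form. Without a threshold, exact extremality fails. The proofs rest on a spectral inequality for the covariance operator of stochastic gradient descent, and on a comparison with binomial sampling that holds for every distribution with two moments.

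## 1 Introduction

When the dimension exceeds the number of observations, guarantees for linear regression depend on the spectrum of the covariance matrix. For Gaussian covariates, the spectrum and the prior on the target determine the risk. For general covariates they do not, and the best possible guarantee is the largest risk compatible with the assumptions.

Ayme and Loureiro (2025) studied the risk $\bar{\mathcal E}$ of the best linear prediction rule for a target drawn from an ellipsoid. Let $\Sigma_H$ be the covariance of the covariates after rescaling by the prior, $L$ a fourth-moment bound on their size, and $\sigma^2$ the noise variance. Their main theorem (Theorem 4.1 there) states that

$$
\lambda\,\mathrm{df}_1(\Sigma_H;\lambda)\le \bar{\mathcal E}\le(\lambda+\lambda_0)\,\mathrm{df}_1(\Sigma_H;\lambda+\lambda_0),\qquad \lambda=\frac{\sigma^2}{n},\quad\lambda_0=\frac{L^2}{n}.\tag{1}
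$$

The two sides have the same order when $\sigma^2\gtrsim L^2$. For smaller noise, the authors note that the upper bound may be loose (Remark 4.8 there). Their sharper noiseless results require the whitened covariates to have a uniformly distributed direction.

This paper finds the worst case under the assumptions of (1) alone. It is governed by

$$
M_n=\sum_j\lambda_j\Big(1-\frac{\lambda_j}{L^2}\Big)^n,\qquad W_n=\sum_j\lambda_j\,\mathbb E\Big[\frac{\sigma^2}{\sigma^2+L^2N_j}\Big],\qquad N_j\sim\mathrm{Bin}\Big(n,\frac{\lambda_j}{L^2}\Big),\tag{2}
$$

where the $\lambda_j$ are the eigenvalues of $\Sigma_H$. Our **main contributions** are:

- Theorem 4.1 replaces the upper bound in (1) by $4\lambda\,\mathrm{df}_1(\Sigma_H;\lambda)+12M_n$. Corollary 4.2 shows that this is optimal for all values of the parameters: the worst-case risk lies between $W_n$ and $16W_n$.
- Theorem 4.6 shows that the worst case over bounded covariates equals $W_n$ when all eigenvalues are at least $15(\sigma^2+L^2)/(n-1)$. For other spectra it gives an additive remainder.
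- Without noise, Theorem 4.7 places the worst case between $M_n$ and $6M_n$. It equals $M_n$ when all eigenvalues are at least $2L^2/(n+1)$. Proposition 4.8 shows that some such condition is needed.
- Theorem 5.1 bounds the risk for a fixed distribution, assuming only a finite second moment.

**Related work —** The quantity $\bar{\mathcal E}$ is also the learning curve of Gaussian process regression. In that literature, the lower bound in (1) is due to Opper and Vivarelli (1999), and an upper bound of the same form as in (1) to Ferrari-Trecate et al. (1999). Sollich and Halees (2002) compare these bounds and show that the spectrum alone does not determine the curve. For bounded covariates, Lemma 2 of Mourtada and Rosasco (2022) gives $\bar{\mathcal E}\le(\lambda+\lambda_0)\mathrm{df}_1(\Sigma_H;\lambda)$. These upper bounds all charge about $L^2/n$ for each direction with $L^2/n\ll\lambda_j\ll L^2$, even without noise. Matrix Chernoff bounds (Tropp, 2012) give exponential decay, but through the smallest eigenvalue and with a dimensional prefactor. Deterministic equivalents (Cheng and Montanari, 2024; Misiakiewicz and Saeed, 2024) are sharp under concentration assumptions that we do not make.

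The last iterate of noiseless stochastic gradient descent (SGD) was studied by Berthier et al. (2020), Varre et al. (2021) and Dereziński and Dong (2026a,b). The last of these papers obtains the rate $O(1/n)$ for a fixed target with step size $1/L^2$. We need a different kind of estimate, which is averaged over the target and sharp for each spectrum.

**Notations.** We write $A\preceq B$ when $B-A$ is positive semidefinite, and $\langle A,B\rangle=\mathrm{Tr}(AB)$ for symmetric matrices. The norm $\|\cdot\|$ is Euclidean and $t_+=\max(t,0)$. The first degree of freedom is $\mathrm{df}_1(\Sigma;\lambda)=\mathrm{Tr}(\Sigma(\Sigma+\lambda I)^{-1})$. Expressions at $\sigma^2=0$ are limits as $\sigma^2\downarrow0$. In particular, $W_n=M_n$ when $\sigma^2=0$.

## 2 Setting

We use the framework of Ayme and Loureiro (2025). The data are $n\ge1$ independent copies of $(X,Y)$, where

$$
Y=X^\top\theta_\star+\epsilon,\qquad\mathbb E[\epsilon\mid X]=0,\qquad\mathbb E[\epsilon^2\mid X]=\sigma^2 .
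$$

A *linear prediction rule* has the form $\hat f(X)=\sum_{i=1}^nl_i(X)Y_i$, with weights that may depend on the training covariates but not on the labels. Ridge regression and SGD are examples.

**Ellipsoidal predictors —** The target $\theta_\star$ is drawn, independently of the covariates and the noise, from a distribution $\nu$ on an ellipsoid. Let $H=\mathbb E_\nu[\theta\theta^\top]$, and let $P$ be the law of the transformed covariate $\tilde X=H^{1/2}X$. The optimal averaged excess risk is

$$
\bar{\mathcal E}(P;\sigma^2)=\inf_{\hat f\ \text{linear}}\mathbb E\big[(\hat f(X)-X^\top\theta_\star)^2\big].
$$

Put $\Sigma_H=\mathbb E[\tilde X\tilde X^\top]$. We restrict to the range of $\Sigma_H$, so that its eigenvalues are $\lambda_1\ge\dots\ge\lambda_d>0$. We denote its orthonormal eigenvectors by $e_1,\dots,e_d$ and set $R_k=\sum_{j>k}\lambda_j$.

The assumption behind (1) is the following.

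**Assumption 1.** $\mathbb E[\|\tilde X\|^2\tilde X\tilde X^\top]\preceq L^2\Sigma_H$.

For given $\Sigma_H$ and $L$, let $\mathcal P$ be the set of laws with second moment matrix $\Sigma_H$ that satisfy Assumption 1. Let $\mathcal P_b\subset\mathcal P$ consist of those with $\|\tilde X\|\le L$ almost surely. Assumption 1 gives $(\mathrm{Tr}\,\Sigma_H)^2\le\mathbb E\|\tilde X\|^4\le L^2\,\mathrm{Tr}\,\Sigma_H$. We therefore always suppose $\mathrm{Tr}\,\Sigma_H\le L^2$.

## 3 Optimal averaged risk and the axial distribution

We start from a known description of the risk. Write $S_n=\sum_{i=1}^n\tilde X_i\tilde X_i^\top$, and let $\tilde X_{n+1}$ be the test point.

**Proposition 3.1** (Ayme and Loureiro, 2025, Proposition 3.1). *We have $\bar{\mathcal E}(P;\sigma^2)=\mathbb E[v]$, where*

$$
v=\min_{l\in\mathbb R^n}\Big\{\Big\|\tilde X_{n+1}-\sum_{i=1}^nl_i\tilde X_i\Big\|^2+\sigma^2\|l\|^2\Big\}.\tag{3}
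$$

*If $\sigma^2>0$, then $v=\sigma^2\tilde X_{n+1}^\top(S_n+\sigma^2I)^{-1}\tilde X_{n+1}$, and hence*

$$
\bar{\mathcal E}(P;\sigma^2)=\sigma^2\,\mathbb E\,\mathrm{Tr}\big(\Sigma_H(S_n+\sigma^2I)^{-1}\big).\tag{4}
$$

**A candidate for the worst case —** The *axial distribution* $P_{\rm ax}$ gives mass $\lambda_j/(2L^2)$ to each of the points $\pm Le_j$, and the remaining mass to $0$. Each observation then carries information on at most one coordinate of the target. Distributions of this type are standard solvable examples. See Sollich and Halees (2002), and the proof of Theorem 4.7 in Ayme and Loureiro (2025).

**Proposition 3.2.** *The law $P_{\rm ax}$ belongs to $\mathcal P_b$, and*

$$
\bar{\mathcal E}(P_{\rm ax};\sigma^2)=W_n\ge\max\{\lambda\,\mathrm{df}_1(\Sigma_H;\lambda),\,M_n\}.
$$

Here $M_n$ is the error due to the axes that were never sampled. For a general distribution, each observation mixes directions with very different eigenvalues, and poorly learned directions disturb the others. The next section shows that this costs at most a constant factor.

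## 4 Upper and lower bounds on the worst-case risk

### 4.1 Noisy case

**General upper bound —** Our main result has the same hypotheses as (1).

**Theorem 4.1.** *For every $n\ge1$, $\sigma^2\ge0$ and $P\in\mathcal P$,*

$$
\bar{\mathcal E}(P;\sigma^2)\le4\lambda\,\mathrm{df}_1(\Sigma_H;\lambda)+12\sum_{j=1}^d\lambda_j\Big(1-\frac{\lambda_j}{L^2}\Big)^n,\qquad\lambda=\frac{\sigma^2}{n}.
$$

*For $P\in\mathcal P_b$, the constants $4$ and $12$ can be replaced by $2$ and $6$.*

Combining this with Proposition 3.2 determines the worst case.

**Corollary 4.2** (Matching bounds on the supremum). *For every $\Sigma_H$, $L$, $n$ and $\sigma^2$,*

$$
W_n\le\sup_{P\in\mathcal P}\bar{\mathcal E}(P;\sigma^2)\le16\,W_n,\qquad W_n\le\sup_{P\in\mathcal P_b}\bar{\mathcal E}(P;\sigma^2)\le8\,W_n .
$$

**Remark 4.3.** Theorem 4.1 compares with (1) as follows.

(a) Any upper bound that depends only on $(\Sigma_H,L,\sigma^2,n)$ is at least $W_n$. So no such bound, including (1), beats Theorem 4.1 by more than a factor 16. For large noise, (1) has the better constant, and one may take the minimum of the two.

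(b) The upper bound in (1) is within a factor 2 of $\lambda\,\mathrm{df}_1(\Sigma_H;\lambda)+\lambda_0\,\mathrm{df}_1(\Sigma_H;\lambda_0)$. Summing a geometric series and using $\frac{np}{1+np}\le1-(1-p)^n\le\frac{2np}{1+np}$ gives

$$
\lambda_0\,\mathrm{df}_1(\Sigma_H;\lambda_0)\le\frac1n\sum_{m=0}^{n-1}M_m\le2\lambda_0\,\mathrm{df}_1(\Sigma_H;\lambda_0).
$$

Thus (1) involves the running average of the decreasing sequence $(M_m)$, whereas the true worst case involves its last term. The upper bound in (1) has the right order if and only if this average is $O(\lambda\,\mathrm{df}_1(\Sigma_H;\lambda)+M_n)$.

(c) It matters that both sides of Corollary 4.2 use the same $n$. For any $c<1$, the ratio $M_{\lfloor cn\rfloor}/M_n$ is unbounded.

**Example 4.4** (Approximately low rank). Let $L=1$. Suppose that $k$ eigenvalues equal $(1-\varepsilon)/k$ and that the others, in any number, sum to $\varepsilon\le1/2$. Theorem 4.1 gives

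$$
\bar{\mathcal E}(P;\sigma^2)\le\frac{4\sigma^2k}{n}+12e^{-n/(2k)}+16\varepsilon ,
$$

while the upper bound in (1) is at least $k/(n+2k)$. If $\sigma^2\le\varepsilon$, then $2k\log(1/\varepsilon)$ observations suffice for a risk of $32\varepsilon$. For small $\varepsilon$, (1) asks for order $k/\varepsilon$ observations.

**Example 4.5** (Source and capacity conditions). Let $L=1$, $d\ge n$ and $\lambda_j\asymp j^{-\beta}$ with $\beta>1$. Then $M_n\asymp n^{-(1-1/\beta)}$. For these spectra the rate given by (1) is the true worst case even at $\sigma^2=0$. The faster noiseless rate $n^{1-\beta}$ of Gaussian covariates cannot follow from Assumption 1.

**Exact supremum —** For bounded covariates, the constant factor can be removed on the part of the spectrum that is large compared with $(\sigma^2+L^2)/n$.

**Theorem 4.6.** *Let $\sigma^2>0$, and let $k$ be the number of indices $j$ with $(n-1)\lambda_j\ge15(\sigma^2+L^2)$. If $k=d$, then*

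$$
\max_{P\in\mathcal P_b}\bar{\mathcal E}(P;\sigma^2)=W_n,
$$

*and $P_{\rm ax}$ attains the maximum. For any value of $k$,*

$$
W_n\le\sup_{P\in\mathcal P_b}\bar{\mathcal E}(P;\sigma^2)\le W_n+4R_k+6M_n .
$$

The threshold contains no logarithm of the dimension. The second statement also applies when $d\gg n$. It identifies the worst case up to a factor $1+o(1)$ whenever $R_k+M_n=o(W_n)$.

### 4.2 Noiseless case

Without noise, the constant and the threshold both improve, and the exact formula holds on the whole class $\mathcal P$.

**Theorem 4.7.** *For every $n\ge1$,*

$$
M_n\le\sup_{P\in\mathcal P}\bar{\mathcal E}(P;0)\le6M_n .
$$

*The last iterate of one-pass SGD on the transformed covariates, started at $0$ with step size $1/L^2$, already satisfies the upper bound. If $(n+1)\lambda_d\ge2L^2$, the supremum equals $M_n$.*

The condition on $\lambda_d$ cannot be dropped.

**Proposition 4.8.** *For every $n\ge2$ and $c<1+1/n$, there are $\Sigma_H$, $L$ and $P\in\mathcal P_b$ such that $\bar{\mathcal E}(P;0)>cM_n$.*

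The best absolute constant in the upper bound of Theorem 4.7 therefore lies between $3/2$ and $6$.

**Example 4.9** (Column sampling). Let $A$ be a matrix with singular values $s_j$. Draw $n$ of its columns $a_i$ independently, with probabilities proportional to $\|a_i\|^2$, and let $\Pi$ project onto their span. Theorem 4.7 with $\tilde X=\|A\|_F\,a_i/\|a_i\|$ gives

$$
\mathbb E\|A-\Pi A\|_F^2\le6\sum_js_j^2\Big(1-\frac{s_j^2}{\|A\|_F^2}\Big)^n .
$$

For a diagonal matrix the error equals the sum on the right. The bound is thus optimal up to the factor 6 for every spectrum, unlike the classical bound $\sum_{j>k}s_j^2+\frac kn\|A\|_F^2$ that goes back to Frieze et al. (2004).

## 5 Upper bound for a fixed distribution

The exact results come from an inequality that does not need Assumption 1. Define

$$
r(x)=\max\{1,\ x^\top\Sigma_H^{-1}x\}.
$$

Up to the truncation, $1/r(x)$ is the Christoffel function (see Pauwels et al., 2018). It bounds the mass that a law with second moment matrix $\Sigma_H$ can put at $x$.

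**Theorem 5.1.** *Suppose only that $\mathbb E\|\tilde X\|^2<\infty$. Given $\tilde X$, let $N\sim\mathrm{Bin}(n,1/r(\tilde X))$. Then, for $\sigma^2>0$,*

$$
\bar{\mathcal E}(P;\sigma^2)\le\mathbb E\Big[\frac{\sigma^2\|\tilde X\|^2}{\sigma^2+N\|\tilde X\|^2}\Big],\qquad\bar{\mathcal E}(P;0)\le\mathbb E\Big[\|\tilde X\|^2\Big(1-\frac1{r(\tilde X)}\Big)^n\Big].
$$

*Both are equalities for $P_{\rm ax}$.*

**Remark 5.2.** The fraction is the value of (3) when the training set consists of $N$ copies of the test point. On average, a sample from $P$ is therefore at least as useful for predicting at $x$ as $\mathrm{Bin}(n,1/r(x))$ repeated measurements at $x$ itself.

## 6 Conclusion

Under Assumption 1, the worst-case risk of the optimal linear rule has the order of $\lambda\,\mathrm{df}_1(\Sigma_H;\lambda)+M_n$ for all values of the parameters. The first term is the cost of averaging out the noise, and the second is the cost of directions that the sample may miss. The axial distribution attains this order, and above explicit thresholds it is exactly extremal. We have not found the best constants in Corollary 4.2 and Theorem 4.7. We also do not know whether the exact formula of Theorem 4.6 extends from $\mathcal P_b$ to $\mathcal P$.

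## A Proofs for Section 3

Dividing $\tilde X$ and $\sigma$ by $L$ divides all risks and bounds by $L^2$. Throughout the appendices we therefore take $L=1$. We write $x=\tilde X$, $x_i=\tilde X_i$ and $\Sigma=\Sigma_H$, and we take matrix entries in the basis $(e_j)$.

*Proof of Proposition 3.1.* Averaging over the noise and over $\theta_\star$, the excess risk of a rule with weights $l$ is $\mathbb E[\|x_{n+1}-\sum_il_ix_i\|^2+\sigma^2\|l\|^2]$. Minimizing under the expectation gives (3). For $\sigma^2>0$ the minimizer is $l_i=x_i^\top(S_n+\sigma^2I)^{-1}x_{n+1}$, and substituting it gives the stated value. ∎

*Proof of Proposition 3.2.* Under $P_{\rm ax}$ we have $\|x\|\le1$, $\mathbb E[xx^\top]=\Sigma$ and $S_n=\sum_jN_je_je_j^\top$ with $N_j\sim\mathrm{Bin}(n,\lambda_j)$. So (4) equals $W_n$. Jensen's inequality gives

$$
W_n\ge\sum_j\frac{\sigma^2\lambda_j}{\sigma^2+n\lambda_j}=\lambda\,\mathrm{df}_1(\Sigma;\lambda).
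$$

Keeping only the events $N_j=0$ gives $W_n\ge M_n$. The case $\sigma^2=0$ follows by letting $\sigma^2\downarrow0$ in (3). ∎

## B Proofs for Section 4.1

### B.1 A sequential choice of weights

Define

$$
w_0=x_{n+1},\qquad l_i=x_i^\top w_{i-1},\qquad w_i=w_{i-1}-l_ix_i=(I-x_ix_i^\top)w_{i-1}.\tag{5}
$$

Then $w_n=x_{n+1}-\sum_il_ix_i$. These are the weights of the last iterate of SGD with step size 1, run on the observations in the order $n,\dots,1$. The main estimate is the following.

**Proposition B.1.** *For every $P\in\mathcal P$ and $n\ge1$, $\mathbb E\|w_n\|^2\le6M_n$.*

We first express the left side through a linear operator on symmetric matrices, as in Agaskar et al. (2014) and Défossez and Bach (2015). By Assumption 1,

$$
\Sigma-\mathbb E[\|x\|^2xx^\top]=\sum_jc_ju_ju_j^\top
$$

for some $c_j\ge0$ and unit vectors $u_j$. Define a measure $\pi$ on the unit sphere by

$$
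\int f\,d\pi=\mathbb E\big[\|x\|^4f(x/\|x\|)\big]+\sum_jc_jf(u_j).
$$

Then $\int uu^\top d\pi=\Sigma$, so $\pi$ has mass $\mathrm{Tr}\,\Sigma\le1$. For symmetric $C$, put

$$
\mathcal S(C)=\int(u^\top Cu)\,uu^\top d\pi,\qquad\mathcal A(C)=\Sigma C+C\Sigma-\mathcal S(C),\qquad\mathcal T(C)=C-\mathcal A(C).
$$

The map $\mathcal S$ preserves positive semidefiniteness, and $\mathcal S(I)=\mathcal A(I)=\Sigma$. Since $\langle C,\mathcal S(C)\rangle\ge0$,

$$
\langle C,\mathcal A(C)\rangle\le\sum_{j,m}(\lambda_j+\lambda_m)C_{jm}^2.\tag{6}
$$

Moreover,

$$
\mathcal T(C)=(1-\mathrm{Tr}\,\Sigma)\,C+\int(I-uu^\top)C(I-uu^\top)\,d\pi .
$$

So $\mathcal T$ preserves positive semidefiniteness, and it is an average of orthogonal projections for $\langle\cdot,\cdot\rangle$. Hence $\mathcal A$ has an orthonormal eigenbasis $(E_k)$ with eigenvalues $\alpha_k\in[0,1]$. Set $\omega_k=\alpha_k\langle E_k,I\rangle^2$.

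For $C\succeq0$,

$$
\mathbb E[(I-xx^\top)C(I-xx^\top)]=\mathcal T(C)-\sum_jc_j(u_j^\top Cu_j)u_ju_j^\top\preceq\mathcal T(C).
$$

By induction, $\mathbb E[w_nw_n^\top]\preceq\mathcal T^n(\Sigma)$. Taking traces,

$$
\mathbb E\|w_n\|^2\le\langle I,\mathcal T^n\mathcal A(I)\rangle=\sum_k\omega_k(1-\alpha_k)^n.\tag{7}
$$

It remains to compare the weighted spectrum $(\omega_k,\alpha_k)$ of $\mathcal A$ with the spectrum of $\Sigma$.

### B.2 A spectral comparison

**Lemma B.2.** *For all $s>0$ and $\delta>0$,*

$$
\delta\sum_k\omega_k\big(2(s-\alpha_k)-\delta\big)_+\le3\sum_j\lambda_j(s-\lambda_j)_+^2 .
$$

The idea is in the spirit of the Birman–Schwinger principle. Under the flow generated by $s-\mathcal A$, the modes with $\alpha_k<s$ grow exponentially. A damping built only from the eigenvalues $\lambda_j<s$ keeps the flow bounded. The size of this damping therefore controls the growing modes.

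*Proof.* **Step 1: a bounded flow.** Let $Q$ and $D$ be the diagonal matrices with entries

$$
Q_j=(s-\lambda_j)_+,\qquad D_j=\lambda_j-\tfrac12\min(\lambda_j,s)\ge\tfrac12\lambda_j .
$$

Since $2D=2\Sigma+Q-sI$, the operator $\mathcal G(C)=-DC-CD+\mathcal S(C)$ can also be written

$$
\mathcal G(C)=sC-\mathcal A(C)-\tfrac12(QC+CQ).\tag{8}
$$

Let $B_t=e^{t\mathcal G}(I)$ for $t\ge0$. The maps $C\mapsto e^{-tD}Ce^{-tD}$ and $e^{t\mathcal S}$ preserve positive semidefiniteness. By the Lie product formula, so does $e^{t\mathcal G}$. Also $\mathcal G(I)=\Sigma-2D\preceq0$, so $\dot B_t=e^{t\mathcal G}\mathcal G(I)\preceq0$. Therefore

$$
0\preceq B_t\preceq I\qquad(t\ge0).\tag{9}
$$

**Step 2: the growing modes.** Put $F_t=\frac12(QB_t+B_tQ)$, $b_k(t)=\langle E_k,B_t\rangle$ and $f_k(t)=\langle E_k,F_t\rangle$. By (8), $\dot b_k=(s-\alpha_k)b_k-f_k$.

Suppose that $2(s-\alpha_k)>\delta$. Since $b_k$ is bounded, integrating the derivative of $e^{-(s-\alpha_k)t}b_k(t)$ gives

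$$
\langle E_k,I\rangle=\int_0^\infty e^{-(s-\alpha_k)t}f_k(t)\,dt .
$$

By Cauchy–Schwarz,

$$
\big(2(s-\alpha_k)-\delta\big)\langle E_k,I\rangle^2\le\int_0^\infty e^{-\delta t}f_k(t)^2\,dt .
$$

Multiply by $\delta\alpha_k$ and sum over these $k$. Since all $\alpha_k$ are nonnegative,

$$
\delta\sum_k\omega_k\big(2(s-\alpha_k)-\delta\big)_+\le\int_0^\infty\delta e^{-\delta t}\langle F_t,\mathcal A(F_t)\rangle\,dt.\tag{10}
$$

**Step 3: reduction to off-diagonal entries.** Drop the index $t$, and define $y_j\ge0$ by $y_j^2=\sum_{m\ne j}\lambda_mB_{jm}^2$. We have $F_{jm}^2\le\frac12(Q_j^2+Q_m^2)B_{jm}^2$, and (9) gives $\sum_mB_{jm}^2\le1$. By (6) and symmetry,

$$
\langle F,\mathcal A(F)\rangle\le\sum_jQ_j^2\sum_m(\lambda_j+\lambda_m)B_{jm}^2\le\sum_jQ_j^2\,(2\lambda_j+y_j^2).\tag{11}
$$

**Step 4: an energy estimate.** Let $\Gamma=\Sigma^{-1/2}\mathcal S(B)\Sigma^{-1/2}$. By (9) and $\mathcal S(I)=\Sigma$, we have $0\preceq\Gamma\preceq I$. Hence

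$$
\sum_{m\ne j}\Gamma_{jm}^2=(\Gamma^2)_{jj}-\Gamma_{jj}^2\le\Gamma_{jj}-\Gamma_{jj}^2\le\tfrac14 .
$$

The entries of $B$ satisfy $\dot B_{jm}=-(D_j+D_m)B_{jm}+\sqrt{\lambda_j\lambda_m}\,\Gamma_{jm}$. Let $q_j=\sum_{m\ne j}B_{jm}^2$. Using $2(D_j+D_m)\ge\lambda_m$ and Cauchy–Schwarz,

$$
\dot q_j\le-y_j^2+\sqrt{\lambda_j}\,y_j\le\tfrac12(\lambda_j-y_j^2).
$$

The function $q_j$ is bounded and nonnegative, and $q_j(0)=0$. So $\int_0^\infty e^{-\delta t}\dot q_j\,dt=\delta\int_0^\infty e^{-\delta t}q_j\,dt\ge0$. It follows that

$$
\int_0^\infty\delta e^{-\delta t}y_j^2\,dt\le\lambda_j .
$$

Together with (10) and (11), this proves the lemma. ∎

*Proof of Proposition B.1.* For $n=1$, the right side of (7) is $\langle I-\Sigma,\Sigma\rangle=M_1$. For $n=2$, it is $\langle I-\Sigma,\mathcal A(I-\Sigma)\rangle$, which is at most $2M_2$ by (6).

Let $n\ge3$ and $\eta=1/(n-2)$. For $p\in(0,1)$, apply Lemma B.2 with $s=1-p$ and $\delta=2\eta p$:

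$$
4\eta p\sum_k\omega_k\big(1-\alpha_k-(1+\eta)p\big)_+\le3\sum_j\lambda_j(1-\lambda_j-p)_+^2 .
$$

Multiply by $p^{n-3}$ and integrate over $p$. For $a\in[0,1]$,

$$
\int_0^1p^{n-2}\big(a-(1+\eta)p\big)_+dp=\frac{a^n}{(1+\eta)^{n-1}n(n-1)},\qquad\int_0^1p^{n-3}(a-p)_+^2\,dp=\frac{2a^n}{n(n-1)(n-2)} .
$$

We obtain

$$
\sum_k\omega_k(1-\alpha_k)^n\le\frac32\Big(1+\frac1{n-2}\Big)^{n-1}M_n\le6M_n ,
$$

because $(1+1/m)^{m+1}\le4$ for all integers $m\ge1$. Now use (7). ∎

### B.3 Proof of Theorem 4.1

If $\sigma^2=0$, then $v\le\|w_n\|^2$ by (3), and Proposition B.1 suffices. Assume $\sigma^2>0$.

**Step 1: large values of $v$.** Let $P\in\mathcal P_b$. In (5),

$$
\|w_i\|^2=\|w_{i-1}\|^2-(2-\|x_i\|^2)\,l_i^2\le\|w_{i-1}\|^2-l_i^2 .
$$

Thus $\|l\|^2\le\|w_0\|^2\le1$. Using these weights in (3), we get almost surely

$$
v\le\|w_n\|^2+\sigma^2.\tag{12}
$$

Consequently,

$$
v=(v-\sigma^2)_++\min(v,\sigma^2)\le\|w_n\|^2+\frac{2\sigma^2v}{\sigma^2+v}.\tag{13}
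$$

**Step 2: small values of $v$.** We use the exchangeability argument of Mourtada and Rosasco (2022). The Sherman–Morrison formula gives $v/(\sigma^2+v)=x_{n+1}^\top(S_{n+1}+\sigma^2I)^{-1}x_{n+1}$. By exchangeability, and then by concavity of $S\mapsto\mathrm{Tr}(S(S+\sigma^2I)^{-1})$,

$$
\mathbb E\Big[\frac{\sigma^2v}{\sigma^2+v}\Big]=\frac{\sigma^2}{n+1}\,\mathbb E\,\mathrm{Tr}\big(S_{n+1}(S_{n+1}+\sigma^2I)^{-1}\big)\le\sum_j\frac{\sigma^2\lambda_j}{\sigma^2+(n+1)\lambda_j}\le\lambda\,\mathrm{df}_1(\Sigma;\lambda).
$$

With (13) and Proposition B.1, this proves $\bar{\mathcal E}(P;\sigma^2)\le2\lambda\,\mathrm{df}_1(\Sigma;\lambda)+6M_n$ on $\mathcal P_b$.

**Step 3: unbounded covariates.** Let $P\in\mathcal P$, and let $P'$ be the law of $x'=(2-\|x\|^2)_+^{1/2}\,x$. Then $\|x'\|\le1$ and $x'x'^\top\preceq2xx^\top$. By Assumption 1, the matrix $\Sigma'=\mathbb E[x'x'^\top]$ satisfies

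$$
\Sigma\preceq\mathbb E[(2-\|x\|^2)xx^\top]\preceq\Sigma'\preceq2\Sigma .
$$

Its ordered eigenvalues therefore satisfy $\lambda_j\le\lambda_j'\le\min(2\lambda_j,1)$.

With $S_n'=\sum_ix_i'x_i'^\top\preceq2S_n$, we have $\sigma^2(S_n+\sigma^2I)^{-1}\preceq2\sigma^2(S_n'+2\sigma^2I)^{-1}$. Hence (4) gives $\bar{\mathcal E}(P;\sigma^2)\le\bar{\mathcal E}(P';2\sigma^2)$. By the bounded case,

$$
\bar{\mathcal E}(P;\sigma^2)\le2\sum_j\frac{2\sigma^2\lambda_j'}{2\sigma^2+n\lambda_j'}+6\sum_j\lambda_j'(1-\lambda_j')^n\le4\sum_j\frac{\sigma^2\lambda_j}{\sigma^2+n\lambda_j}+12M_n .\qquad∎
$$

### B.4 Proof of Theorem 4.6

The lower bounds follow from Proposition 3.2. Fix $P\in\mathcal P_b$. For $\tau>0$ and $r\ge1$, define

$$
\psi(\tau,r)=\mathbb E\Big[\frac{\tau}{\tau+rN}\Big],\qquad N\sim\mathrm{Bin}(n,1/r).\tag{14}
$$

We use Lemmas D.1 and F.1, whose proofs do not rely on this section.

**Step 1: the case $k=d$.** Put $a_j=1/\lambda_j$ and $J=[1,a_d]$. For $a,r\in J$ we have $15(\sigma^2a+r)\le n-1$. By Lemma F.1, $\partial_r\psi(\sigma^2a,r)$ is then nondecreasing in each of $a$ and $r$ on $J^2$. Considering $a\ge r$ and $a\le r$ separately gives

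$$
\psi(\sigma^2a,a)-\psi(\sigma^2a,r)=\int_r^a\partial_r\psi(\sigma^2a,\rho)\,d\rho\ge(a-r)\,\partial_r\psi(\sigma^2r,r).\tag{15}
$$

Here $\partial_r$ always denotes the derivative in the second argument.

For $x\ne0$, put $\xi_j=e_j^\top x$ and

$$
\bar r(x)=\frac{\sum_j\xi_j^2a_j}{\|x\|^2}\in J .
$$

Set $\bar r(0)=1$. Since $\|x\|\le1$, we have $\bar r(x)\ge\max\{1,x^\top\Sigma^{-1}x\}$. Also $\sum_j\xi_j^2(a_j-\bar r(x))=0$. Apply Lemma D.1, and then (15) with $a=a_j$ and $r=\bar r(x)$:

$$
\bar{\mathcal E}(P;\sigma^2)\le\mathbb E\sum_j\xi_j^2\,\psi(\sigma^2a_j,\bar r(x))\le\mathbb E\sum_j\xi_j^2\,\psi(\sigma^2a_j,a_j)=W_n .
$$

**Step 2: general $k$.** Write $x_i=x_i'+x_i''$, where $x_i'$ is the projection onto $e_1,\dots,e_k$. Let $v'$ and $l'$ be the value and the minimizer of (3) for the points $x_i'$. Step 1 applied to these points gives $\mathbb E[v']\le W_n$. If $k=0$, then simply $v'=0$.

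Let $K$ be the Gram matrix of $x_1',\dots,x_{n+1}'$, and put $U=\sigma^2(K+\sigma^2I)^{-1}$, so that $0\preceq U\preceq I$. The normal equations for $l'$ give

$$
(K+\sigma^2I)\binom{-l'}{1}=\binom{0}{\sigma^2+v'} .
$$

Setting $\zeta_m=\sum_{i=1}^{n+1}U_{mi}x_i''$, we deduce

$$
x_{n+1}''-\sum_{i=1}^nl_i'x_i''=\Big(1+\frac{v'}{\sigma^2}\Big)\zeta_{n+1}.
$$

Since $\sum_m\|\zeta_m\|^2\le\sum_i\|x_i''\|^2$, exchangeability gives $\mathbb E\|\zeta_{n+1}\|^2\le R_k$.

If $v'\le\sigma^2$, using $l'$ in (3) gives $v\le v'+4\|\zeta_{n+1}\|^2$. If $v'>\sigma^2$, then (12) gives $v\le v'+\|w_n\|^2$. In both cases,

$$
v\le v'+4\|\zeta_{n+1}\|^2+\|w_n\|^2 .
$$

Take expectations and apply Proposition B.1. ∎

## C Proofs for Section 4.2

*Proof of Theorem 4.7.* The lower bound follows from Proposition 3.2. Without noise, the averaged excess risk of the rule (5) is $\mathbb E\|w_n\|^2$. So Proposition B.1 gives the upper bound and the claim about SGD.

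Now suppose $(n+1)\lambda_d\ge2$, and let $P\in\mathcal P$. Put $x'=x/\|x\|$, with $x'=0$ if $x=0$, and let $P'$ be its law. Since $1/t\ge2-t$ for $t>0$, Assumption 1 gives $\Sigma'=\mathbb E[x'x'^\top]\succeq\Sigma$. The ordered eigenvalues of $\Sigma'$ thus satisfy $\lambda_j\le\lambda_j'\le1$.

Let $\Pi$ project onto the span of $x_1,\dots,x_n$, which is also the span of $x_1',\dots,x_n'$. Then

$$
\bar{\mathcal E}(P;0)=\mathbb E\,\mathrm{Tr}(\Sigma(I-\Pi))\le\mathbb E\,\mathrm{Tr}(\Sigma'(I-\Pi))=\bar{\mathcal E}(P';0).
$$

The function $h(r)=(1-1/r)^n$ is convex on $[1,(n+1)/2]$, because

$$
h''(r)=n(1-1/r)^{n-2}r^{-4}(n+1-2r)\qquad(r>1).
$$

This interval contains every $1/\lambda_j'$. Let $\xi_j$ be the coordinates of $x'$ in an eigenbasis of $\Sigma'$, so that $\sum_j\xi_j^2=1$ when $x'\ne0$. By Theorem 5.1 and Jensen's inequality,

$$
\bar{\mathcal E}(P';0)\le\mathbb E\Big[\mathbf 1_{x'\ne0}\,h\Big(\sum_j\frac{\xi_j^2}{\lambda_j'}\Big)\Big]\le\mathbb E\sum_j\xi_j^2\,h(1/\lambda_j')=\sum_j\lambda_j'(1-\lambda_j')^n .
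$$

The function $t(1-t)^n$ decreases on $[1/(n+1),1]$, so the last sum is at most $M_n$. ∎

*Proof of Proposition 4.8.* Take $L=1$ and $x=\sqrt{1-\varepsilon}\,e_1\pm\sqrt\varepsilon\,e_T$, where the sign and the index $T\in\{2,\dots,d\}$ are independent and uniform. The eigenvalues are $1-\varepsilon$ and $d-1$ copies of $\varepsilon/(d-1)$. Hence $M_n\le\varepsilon^n+\varepsilon$.

When $T_1,\dots,T_{n+1}$ are distinct, (3) becomes

$$
v=\min_l\Big\{(1-\varepsilon)\Big(1-\sum_il_i\Big)^2+\varepsilon(1+\|l\|^2)\Big\}=\varepsilon+\frac{\varepsilon(1-\varepsilon)}{\varepsilon+n(1-\varepsilon)} .
$$

This event has probability tending to 1 as $d\to\infty$. For $n\ge2$, the ratio of the last expression to $\varepsilon^n+\varepsilon$ tends to $1+1/n$ as $\varepsilon\to0$. ∎

## D Proof for Section 5

For $s\ge0$ and $r\ge1$, put

$$
G(s,r)=1-\int_0^se^{-rt}dt=1-\frac{1-e^{-rs}}{r}\in[e^{-s},1].
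$$

If $N\sim\mathrm{Bin}(n,1/r)$, then $\mathbb E[e^{-srN}]=G(s,r)^n$. So the function (14) satisfies

$$
\psi(\tau,r)=\int_0^\infty\tau e^{-\tau s}G(s,r)^n\,ds.\tag{16}
$$

**Lemma D.1.** *Let $\mathbb E\|x\|^2<\infty$ and $\sigma^2>0$. Let $\bar r$ be a finite measurable function with $\bar r(x)\ge\max\{1,x^\top\Sigma^{-1}x\}$. Then*

$$
\bar{\mathcal E}(P;\sigma^2)\le\mathbb E\sum_j(e_j^\top x)^2\,\psi\big(\sigma^2/\lambda_j,\ \bar r(x)\big).
$$

*Proof.* **Step 1: Laplace transform.** Let $z=\Sigma^{-1/2}x$, so that $\mathbb E[zz^\top]=I$. By (4),

$$
\bar{\mathcal E}(P;\sigma^2)=\sigma^2\,\mathbb E\,\mathrm{Tr}\Big[\Big(\sigma^2\Sigma^{-1}+\sum_iz_iz_i^\top\Big)^{-1}\Big]=\sigma^2\int_0^\infty\mathbb E\,\mathrm{Tr}\exp\Big(-s\sigma^2\Sigma^{-1}-s\sum_iz_iz_i^\top\Big)ds .
$$

By Proposition E.1(i), the integrand is at most

$$
\mathrm{Tr}\exp\big(-s\sigma^2\Sigma^{-1}+n\log\mathbb E[e^{-szz^\top}]\big).\tag{17}
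$$

**Step 2: moving the power inside the expectation.** Let $g=G(s,\bar r(x))$. Since $\bar r(x)\ge\|z\|^2$,

$$
e^{-szz^\top}=I-zz^\top\int_0^se^{-t\|z\|^2}dt\preceq I-(1-g)zz^\top .
$$

Taking expectations and applying Proposition E.1(ii),

$$
\mathbb E[e^{-szz^\top}]\preceq\mathbb E[g\,zz^\top]\preceq\big(\mathbb E[g^nzz^\top]\big)^{1/n}.
$$

Thus $n\log\mathbb E[e^{-szz^\top}]\preceq\log\mathbb E[g^nzz^\top]$, by Proposition E.1(iii).

**Step 3: separating the two terms.** By Proposition E.1(iii) and (iv), the quantity (17) is at most

$$
\mathrm{Tr}\big(e^{-s\sigma^2\Sigma^{-1}}\mathbb E[g^nzz^\top]\big)=\mathbb E\sum_j\frac{(e_j^\top x)^2}{\lambda_j}\,e^{-s\sigma^2/\lambda_j}\,G(s,\bar r(x))^n .
$$

Multiply by $\sigma^2$, integrate over $s$ and use (16). ∎

*Proof of Theorem 5.1.* Apply Lemma D.1 with $\bar r=r$. For $x\ne0$, the mean of $\sigma^2/\lambda_j$ under the weights $(e_j^\top x)^2/\|x\|^2$ is at most $\sigma^2r(x)/\|x\|^2$. The function $\psi$ is concave and nondecreasing in $\tau$. Therefore

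$$
\sum_j(e_j^\top x)^2\,\psi\Big(\frac{\sigma^2}{\lambda_j},r(x)\Big)\le\|x\|^2\,\psi\Big(\frac{\sigma^2r(x)}{\|x\|^2},r(x)\Big)=\mathbb E\Big[\frac{\sigma^2\|x\|^2}{\sigma^2+N\|x\|^2}\,\Big|\,x\Big].
$$

This proves the first bound. The second follows from $\bar{\mathcal E}(P;0)\le\bar{\mathcal E}(P;\sigma^2)$ and dominated convergence as $\sigma^2\downarrow0$. Under $P_{\rm ax}$ we have $r(\pm e_j)=1/\lambda_j$, so the two bounds equal $W_n$ and $M_n$. ∎

## E Prior results on matrix inequalities

**Proposition E.1.** *All matrices below are real and symmetric.*

*(i) (Lieb, 1973, Theorem 6; Tropp, 2012.) For fixed $C$, the map $A\mapsto\mathrm{Tr}\exp(C+\log A)$ is concave on positive definite matrices. Applying Jensen's inequality once for each of the independent random matrices $Y_i\preceq0$ gives*

$$
\mathbb E\,\mathrm{Tr}\exp\Big(C+\sum_iY_i\Big)\le\mathrm{Tr}\exp\Big(C+\sum_i\log\mathbb E[e^{Y_i}]\Big).
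$$

*(ii) (Choi, 1974.) If $\Phi$ is a unital positive linear map and $f$ is operator concave, then $\Phi(f(a))\preceq f(\Phi(a))$ for self-adjoint $a$ with spectrum in the domain of $f$. Take $f(t)=t^{1/n}$ and $\Phi(a)=\mathbb E[a\,zz^\top]$, where $\mathbb E[zz^\top]=I$. For a bounded random variable $g\ge0$, this gives $\mathbb E[g\,zz^\top]\preceq(\mathbb E[g^nzz^\top])^{1/n}$.*

*(iii) (See Bhatia, 1997.) If $A\preceq B$, then $\mathrm{Tr}\,e^A\le\mathrm{Tr}\,e^B$. If also $A\succ0$, then $\log A\preceq\log B$.*

*(iv) (Golden–Thompson inequality; see Bhatia, 1997.) $\mathrm{Tr}\,e^{A+B}\le\mathrm{Tr}(e^Ae^B)$.*

## F Technical lemma

**Lemma F.1.** *If $\tau>0$, $r\ge1$ and $15(\tau+r)\le n-1$, then $\partial_r^2\psi(\tau,r)\ge0$ and $\partial_\tau\partial_r\psi(\tau,r)\ge0$.*

*Proof.* We use the following observation twice. Let $h$ change sign once, at $t_0$. Let $m>0$ be monotone, with its larger values on the side where $h\ge0$. Then

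$$
\int hm\ge m(t_0)\int h.\tag{18}
$$

Write $G=G(s,r)$ and

$$
u=\int_0^se^{-rt}dt=1-G,\qquad A=\int_0^ste^{-rt}dt=\partial_rG,\qquad B=\int_0^st^2e^{-rt}dt=-\partial_r^2G .
$$

These functions are bounded, so we may differentiate (16) under the integral.

**Step 1: convexity in $r$.** We have

$$
\partial_r^2\psi=n\tau\int_0^\infty e^{-\tau s}G^{n-2}\big[(n-1)A^2-GB\big]ds .
$$

Put $y=rs$ and $T_k=\sum_{i\ge k}y^i/i!$. Then $ru=e^{-y}T_1$, $r^2A=e^{-y}T_2$ and $r^3B=2e^{-y}T_3$. Comparing coefficients shows that

$$
T_2^2-T_1T_3=y\big(\tfrac y2T_2-T_3\big)\ge0 .
$$

Hence $B\le2A^2/u$, and the bracket is at least $(A^2/u)\,((n+1)u-2)$.

Change variables from $s$ to $u\in(0,1/r)$, using $e^{-rs}=1-ru$ and $ds=du/(1-ru)$. With $b=(\tau+n-2)/r$, we get

$$
\partial_r^2\psi\ge n\tau\int_0^{1/r}\big((n+1)u-2\big)\,u^3(1-ru)^{b-1}\,m(u)\,du,
$$

where

$$
m(u)=\Big(\frac A{u^2}\Big)^2\Big(\frac{1-u}{(1-ru)^{1/r}}\Big)^{n-2}.
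$$

Both factors of $m$ are nondecreasing. For the first, $dA/du=s=\sum_{i\ge1}r^{i-1}u^i/i$, so $A/u^2$ is a power series with positive coefficients. For the second, the logarithmic derivative of the base is $(1-ru)^{-1}-(1-u)^{-1}\ge0$.

Under the density proportional to $u^3(1-ru)^{b-1}$, the variable $ru$ has law $\mathrm{Beta}(4,b)$. So $u$ has mean $4/(4r+\tau+n-2)$. This is at least $2/(n+1)$, because $4r+\tau\le n+4$. Now (18) gives $\partial_r^2\psi\ge0$.

**Step 2: the mixed derivative.** Put $\kappa=\tau+r$. Since $\partial_sG=-e^{-rs}$, integrating (16) by parts gives $\psi=1-n\int_0^\infty e^{-\kappa s}G^{n-1}ds$. Thus

$$
\partial_\tau\partial_r\psi=n\int_0^\infty se^{-\kappa s}\big[(n-1)G^{n-2}A-sG^{n-1}\big]ds .
$$

Since $A\ge s^2e^{-rs}/2$, we have $(n-1)G^{n-2}A\ge-\frac{s^2}{2}\partial_s(G^{n-1})$. A second integration by parts yields

$$
\partial_\tau\partial_r\psi\ge\frac n2\int_0^\infty(1-\kappa s)\,s^2e^{-\kappa s}G^{n-1}ds .
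$$

In the variable $y=\kappa s$,

$$
-\partial_y\log G^{n-1}=\frac{(n-1)e^{-rs}}{\kappa G}\ge15e^{-y}.
$$

So $G^{n-1}e^{15(1-e^{-y})}$ is nonincreasing in $y$. By (18), it suffices to show that

$$
I_0=\int_0^\infty(1-y)\,y^2e^{-y-15(1-e^{-y})}\,dy\ge0 .
$$

Since $1-e^{-y}\le y$, the part of $I_0$ over $[0,1]$ is at least

$$
\int_0^1(1-y)y^2e^{-16y}dy\ge\int_0^\infty(1-y)y^2e^{-16y}dy=\frac{26}{16^4}>3.9\cdot10^{-4}.
$$

The part over $[1,\infty)$ has absolute value at most

$$
e^{-15(1-1/e)}\int_1^\infty(y-1)y^2e^{-y}dy=\frac{11}{e}\,e^{-15(1-1/e)}<3.1\cdot10^{-4}.
$$

Hence $I_0>0$. ∎
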